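\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand\eps{\varepsilon}
\newcommand\Ai{\operatorname{Ai}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\newcommand\step[1]{\medskip\noindent$\bullet$ {\it #1}}

\begin{document}

\title{Periodic sampling destabilizes the boundary damping\\ of a linear wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feedback $\partial_\nu z=-\alpha\partial_tz$ is the standard way of damping a wave from the boundary. Baudouin, Marx, Tarbouriech and Valein left open whether solutions still converge when it is sampled and held with a small period $\tau$. We give a negative answer. In dimension $n\ge2$, assume that the damping acts near a smooth boundary point with a positive principal curvature, and that each sample is the mean velocity over a window of length $\eps$, with $\exp(-e^{c/\sqrt\tau})\le\eps\le\tau$. Then the closed loop is exponentially unstable for every small $\tau$, with a growth rate of at least $c(\tau^{-1/2}+\eps\tau^{-2})$. This order is optimal in a spherical shell with a constant gain $\alpha<1$ and $\eps\ge e^{-1/\sqrt\tau}$. Instantaneous samples are treated in two geometries. In a shell with a constant gain, the rate is at least $c\tau^{-1/2}$ for small $\tau$. A string is exponentially unstable for every gain and every period that is an irrational multiple of its length.
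\end{abstract}

\section{Introduction}

Under a geometric condition, a Neumann feedback proportional to the velocity stabilizes the wave equation exponentially \cite{BLR,KZ}. A digital controller can only apply a sampled and held version of this law. In \cite{BMTV}, Baudouin, Marx, Tarbouriech and Valein select the sampling instants by an event-triggering rule and state a practical stability theorem. They also simulate the usual implementation, periodic sampling, and observe that a small period reproduces the continuous damping well. They point out that they know no proof of convergence in that case, however small the period \cite[Section 4]{BMTV}. This question decides whether a fast enough clock could replace the triggering rule.

The available theory does not settle it. Fast sampling preserves exponential stability for compact feedbacks, if the control operator is bounded or the semigroup is analytic \cite{LRT}; see \cite{KM} for a nonlinear extension and \cite{Wak} for polynomial stability. Boundary damping meets none of these conditions, and counterexamples are known outside this framework \cite{LRT,RT}. The event-triggered results of \cite{KBT,BE,BBELL} concern bounded control operators. Compactness arguments going back to \cite{Gib} obstruct a uniform decay rate, but leave room for the convergence of each solution.

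Two other destabilizing effects should be mentioned. Small delays can destabilize boundary damping \cite{DLP,NP}. In finite dimension, a backward difference acting through a direct feedthrough is unstable under fast sampling when its gain is too large \cite{LWZ}. The effect described here needs neither a measurement delay nor a large gain.

We prove that periodic sampling produces exponentially growing solutions. In dimension at least two, their growth rate \emph{tends to infinity as the period tends to zero}. This is shown for any domain with a convex direction on the damped boundary, provided that the sensor averages over a positive window, which may be doubly exponentially short. It is also shown for instantaneous samples in a spherical shell, the model case of the geometry in \cite{BMTV}. For the string with instantaneous samples, no period and no gain make all smooth solutions converge.

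The mechanism is the following. A held input of period $\tau$ with alternating signs contains every odd multiple $\omega$ of $\pi/\tau$, with amplitude of order $1/(\omega\tau)$. Near a convex point, whispering gallery waves amplify such a harmonic by $\omega^{1/3}$ within a time $\omega^{-1/3}$. The sampler folds the response back onto the alternating sequence, so the loop gain is of order $\omega^{-2/3}/\tau$. It remains large up to $\omega\approx\tau^{-3/2}$, which gives the rate $\tau^{-1/2}$. The aliasing formula \cite{CF}, the Airy boundary layer \cite{BB,Fri} and the exponent $1/3$ for boundary traces \cite{Tat} are classical. To obtain an exact unstable solution from them, we use that the characteristic operator of the loop is self-adjoint for real multipliers. As in the Birman--Schwinger principle, one local test function is then enough.

Section~\ref{sec_state} describes the closed loop. Section~\ref{sec_main} contains the results and their proofs. Section~\ref{sec_end} returns to the example of \cite{BMTV} and concludes.

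\medskip
{\bf\noindent Notation:} We set $U=L^2(\Gamma_1)$ and $V=\{v\in H^1(\Omega),\ v|_{\Gamma_0}=0\}$, and $\gamma:V\to U$ is the trace. Norms and scalar products without index are those of the relevant complex $L^2$ space. The operator $A$ is $-\Delta$ with Dirichlet conditions on $\Gamma_0$ and Neumann conditions on $\Gamma_1$. It has an orthonormal basis of eigenfunctions $e_j$ with eigenvalues $\mu_j^2>0$, and $\mathcal D=\bigcap_kD(A^k)$. For a sequence $(y_k)$ we write $\hat y(\zeta)=\sum_{k\ge0}y_k\zeta^k$. Square roots are principal. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Problem Statement}\label{sec_state}

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Its boundary is partitioned into $\Gamma_0$ and $\Gamma_1$, both of positive measure. Given a nonnegative gain $\alpha\in L^\infty(\Gamma_1)$ and a period $\tau>0$, consider
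\begin{equation}\label{loop}
\left\{\begin{array}{ll}
\partial_t^2z-\Delta z=0&\text{in }\mathbb R_+\times\Omega,\\
z=0&\text{on }\mathbb R_+\times\Gamma_0,\\
\partial_\nu z=u_k:=-\alpha y_k&\text{on }[k\tau,(k+1)\tau)\times\Gamma_1,\quad k\ge0,\\
z(0)=z_0,\quad\partial_tz(0)=z_1&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $y_k\in U$ is the $k$-th sample of the boundary velocity. Since the input jumps, solutions are understood in the weak sense, in $C^0(\mathbb R_+;V)\cap C^1(\mathbb R_+;L^2(\Omega))$.

At this regularity the velocity has in general no boundary value at a given instant, but its time averages are well defined. A sensor of \emph{aperture} $\eps\in(0,\tau]$ returns
\begin{equation}\label{aver}
y_k=\frac{\gamma z(k\tau)-\gamma z(k\tau-\eps)}{\eps}\quad(k\ge1),\qquad y_0=0.
\end{equation}
The case $\eps=\tau$ is the backward difference of position samples. \emph{Instantaneous} samples are
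\begin{equation}\label{inst}
y_k=\lim_{\eps\downarrow0}\frac{\gamma z(k\tau)-\gamma z(k\tau-\eps)}{\eps}\quad(k\ge1),\qquad y_0=\gamma z_1,
\end{equation}
whenever these limits exist in $U$. This is the periodic controller of \cite{BMTV}, with the velocity read just before each update. The energy and the growth exponent of a solution are
$$
E(t)=\tfrac12\|\nabla z(t)\|^2+\tfrac12\|\partial_tz(t)\|^2,\qquad
\Lambda(z_0,z_1)=\limsup_{t\to\infty}\frac{\log E(t)}{2t}.
$$

\begin{problem}\label{pb}
The domain and the gain being fixed, determine for small $\tau$:
\begin{itemize}
\item[$(i)$] whether \eqref{loop} is well posed;
\item[$(ii)$] whether $E(t)\to0$, at least for smooth data;
\item[$(iii)$] if not, how the growth exponent depends on $\tau$.
\end{itemize}
\end{problem}

In dimension $n\ge2$ our only geometric assumption is local. Curvatures are counted positively for a ball.
\begin{itemize}
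\item[(H)] Some $x_*\in\partial\Omega$ has a $C^\infty$ neighborhood in $\partial\Omega$, contained in $\Gamma_1$, on which $\alpha\ge\alpha_0>0$. At least one principal curvature $\kappa$ at $x_*$ is positive.
\end{itemize}

\begin{remark}
In \cite{BMTV}, $\Gamma_1=\{(x-x_0)\cdot\nu>0\}$ and $\alpha=\alpha_1(x-x_0)\cdot\nu$. For a smooth domain, (H) then always holds at a boundary point farthest from $x_0$.
\end{remark}

By a \emph{shell} we mean $\Omega=\{R_0<|x|<R_1\}$ with $n\ge2$ and $R_0>0$, where $\Gamma_1$ is the outer sphere. By a \emph{string} we mean $\Omega=(0,L)$ with $\Gamma_1=\{L\}$. For a shell we put $L=R_1-R_0$.

\section{Main Results}\label{sec_main}

We state the answers to items $(ii)$ and $(iii)$ first. We then address $(i)$, prove instability, and finally examine the optimality of the rate.

\subsection{Instability theorems}

\begin{theorem}\label{main}
Let $n\ge2$ and assume (H). There exist $c,\tau_0>0$ such that, whenever
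\begin{equation}\label{range}
0<\tau\le\tau_0,\qquad \exp\big(-e^{c/\sqrt\tau}\big)\le\eps\le\tau,
\end{equation}
the closed loop \eqref{loop}--\eqref{aver} has the following properties for some
$$\sigma_0\ge c\Big(\frac1{\sqrt\tau}+\frac{\eps}{\tau^2}\Big).$$
\begin{itemize}
\item[(a)] Its equations, written for all $k\in\mathbb Z$, have a nonzero real solution of finite energy such that $z(t+\tau)=-e^{\sigma_0\tau}z(t)$ for all $t\in\mathbb R$.
\item[(b)] $\Lambda(z_0,z_1)\ge\sigma_0$ for all initial data outside a closed hyperplane of $V\times L^2(\Omega)$.
\end{itemize}
\end{theorem}

In particular, every dense class of initial data contains data whose energy is unbounded.

\begin{theorem}\label{ideal}
Consider a shell or a string with a constant gain $\alpha>0$. For every $\tau>0$ and all data in $\mathcal D^2$, the loop \eqref{loop}, \eqref{inst} has a unique solution.
\begin{itemize}
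\item[(a)] For a shell, there exist $c,\tau_0>0$ such that, for each $\tau\le\tau_0$, one has $\Lambda\ge c\tau^{-1/2}$ outside a hyperplane of $\mathcal D^2$.
\item[(b)] For a string with $\tau/L$ irrational, $\Lambda>0$ outside a hyperplane of $\mathcal D^2$. Moreover $\Lambda>0$ for all nonzero data made of finitely many eigenfunctions. If $\tau/L$ is rational, some nonzero data in $\mathcal D^2$ have constant energy.
\end{itemize}
\end{theorem}

\subsection{Well-posedness and an instability criterion}

The operator $T=\gamma A^{-1/2}:L^2(\Omega)\to U$ is compact. For $g\in U$, the stationary solution with Neumann datum $g$ is $A^{-1/2}T^*g$. Hence the weak solution for a piecewise constant input is
\begin{equation}\label{duh}
z(t)=z^f(t)+\sum_{0\le j\tau\le t}A^{-1/2}\big(1-\cos((t-j\tau)\sqrt A)\big)T^*(u_j-u_{j-1}),
\end{equation}
where $u_{-1}=0$ and $z^f$ is the solution with zero input. Define
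$$
Z(t)=T(1-\cos t\sqrt A)T^*\ \ (t\ge0),\qquad Z(t)=0\ \ (t\le0),\qquad G_m=\frac{Z(m\tau)-Z(m\tau-\eps)}\eps.
$$
If $y_k^f$ denotes the samples of $z^f$, the closed loop \eqref{loop}--\eqref{aver} is equivalent to
\begin{equation}\label{rec}
y_k=y_k^f+\sum_{m=1}^kG_m(u_{k-m}-u_{k-m-1}),\qquad u_k=-\alpha y_k.
\end{equation}
This recursion is explicit. It gives existence and uniqueness for all data in $V\times L^2(\Omega)$.

The $G_m$ are real, self-adjoint, compact and bounded uniformly in $m$. For $|\zeta|<1$ set
$$
F(\zeta)=\sum_{m\ge1}G_m\zeta^m,\qquad M(\zeta)=I+(1-\zeta)\sqrt\alpha\,F(\zeta)\sqrt\alpha.
$$
Wherever $\hat y$ converges absolutely in this disc, \eqref{rec} yields
\begin{equation}\label{char}
M(\zeta)\sqrt\alpha\,\hat y(\zeta)=\sqrt\alpha\,\hat y^f(\zeta).
\end{equation}

\begin{lemma}\label{crit}
Let $\sigma>0$. If $M(-e^{-\sigma\tau})$ is not positive semidefinite, then (a) and (b) of Theorem~\ref{main} hold for some $\sigma_0>\sigma$.
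\end{lemma}

\begin{proof}
For real $\zeta$, the operator $M(\zeta)$ is self-adjoint and depends continuously on $\zeta$ in norm, with $M(0)=I$. The bottom of its spectrum therefore vanishes at some $\zeta_0=-e^{-\sigma_0\tau}$ with $\sigma_0>\sigma$. Since $M-I$ is compact, there is a real $\psi\ne0$ with $M(\zeta_0)\psi=0$. Put $\psi_1=\sqrt\alpha\psi$. Then $F(\zeta_0)\psi_1\neq0$, since otherwise $\psi=0$.

For (a), take $u_j=\zeta_0^{-j}\psi_1$ and $z^f=0$ in \eqref{duh}, summing over all $j\in\mathbb Z$ with $j\tau\le t$. The series converges in the energy space and $z(t+\tau)=\zeta_0^{-1}z(t)$. The samples are $y_k=\zeta_0^{-k}(1-\zeta_0)F(\zeta_0)\psi_1$, so that $-\alpha y_k=u_k\ne0$.

For (b), assume $\Lambda(z_0,z_1)<\sigma_0$. Then $\hat y$ converges absolutely at $\zeta_0$, and pairing \eqref{char} with $\psi$ gives $\langle\hat y^f(\zeta_0),\psi_1\rangle=0$. The left-hand side is a continuous linear form of the data. For $z^f=e^{i\mu_jt}e_j$ it equals
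$$
\frac{1-e^{-i\mu_j\eps}}\eps\ \frac{\zeta_0e^{i\mu_j\tau}}{1-\zeta_0e^{i\mu_j\tau}}\ \langle\gamma e_j,\psi_1\rangle.
$$
If the form were zero, each $j$ would satisfy $e^{i\mu_j\eps}=1$ or $\langle\gamma e_j,\psi_1\rangle=0$. This would give $G_m\psi_1=0$ for all $m$, a contradiction.
\end{proof}

We evaluate $F$ in the frequency domain. For $s=\sigma+i\omega$ with $\sigma\ge1$, put
$$a_s(w,v)=\langle\nabla w,\nabla v\rangle+s^2\langle w,v\rangle,\qquad\|v\|_s^2=\|\nabla v\|^2+|s|^2\|v\|^2.$$
A direct computation and the trace inequality $\|\gamma v\|^2\le C\|v\|\|v\|_{H^1}$ give
\begin{equation}\label{coer}
\Re\big(\bar s\,a_s(v,v)\big)=\sigma\|v\|_s^2,\qquad\|\gamma v\|^2\le C|s|^{-1}\|v\|_s^2.
\end{equation}
Given $g\in U$ of norm one, let $z_s\in V$ solve $a_s(z_s,v)=\langle g,\gamma v\rangle$ for all $v\in V$, and set
$$N(s)=\langle\gamma z_s,g\rangle=\sum_j\frac{|\langle g,\gamma e_j\rangle|^2}{s^2+\mu_j^2}.$$
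By \eqref{coer}, $|N(s)|\le C$. The function $k_\eps(t)=\eps^{-1}\langle(Z(t)-Z(t-\eps))g,g\rangle$ is continuous, bounded and zero for $t\le0$. Its Laplace transform is $\varphi(\eps s)N(s)$, where
$$\varphi(w)=\frac{1-e^{-w}}w,\qquad|\varphi(w)|\le\min(1,2/|w|)\quad\text{for }\Re w\ge0.$$
Expand the continuous periodic function $\sum_{m\in\mathbb Z}e^{-s_0(t+m\tau)}k_\eps(t+m\tau)$ in Fourier series and take $t=0$. This gives the aliasing formula
\begin{equation}\label{alias}
\langle F(e^{-s_0\tau})g,g\rangle=\frac1\tau\sum_{l\in\mathbb Z}\varphi(\eps s_l)N(s_l),\qquad s_l=s_0+\frac{2\pi il}\tau,
\end{equation}
provided that the series converges absolutely. This will be the case below, where $N(s_l)=O(1/|l|)$.

\subsection{Closed-loop instability}

Take normal coordinates $(x',x_n)\in\mathcal O\times[0,2d]$. Here $\mathcal O$ is a small boundary chart centered at $x_*$ on which $\alpha\ge\alpha_0$, and $x_n$ is the distance to $\partial\Omega$. The volume element is $J\,dx_n\,d\Gamma$, with $J=1$ at $x_n=0$, and
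$$\Delta(J^{-1/2}v)=J^{-1/2}\big(\partial_{x_n}^2v+P(x_n)v\big).$$
The operator $P(x_n)$ acts in $x'$, has smooth coefficients, and has the same principal part as the Laplace--Beltrami operator of the parallel hypersurface at depth $x_n$.

Choose a smooth real function $S$ on $\mathcal O$ with $|\nabla S|=1$, whose gradient at $x_*$ is a principal direction for $\kappa$. A signed distance to a hypersurface of $\partial\Omega$ will do. In the metric at depth $x_n$, one has $|\nabla S|^2=1+2\kappa x_n+O(x_n^2+x_n|x'|)$. Fix a nonzero bump function $g_0$. For small $\rho>0$ and $\xi\ge1/\rho$, let $g$ be the function $e^{i\xi S}g_0(x'/\rho)$ normalized in $U$. A derivative falling on $g_0$ costs $1/\rho\le\xi$, so
\begin{equation}\label{test}
\big\|P(x_n)g+\xi^2(1+2\kappa x_n)g\big\|\le C\big(\xi^2x_n(x_n+\rho)+\xi/\rho\big).
\end{equation}

For $s=\sigma+i\omega$ with $\omega>0$, the decaying solution on $\mathbb R_+$ of
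$$W''=\big(s^2+\xi^2(1+2\kappa x_n)\big)W,\qquad-W'(0)=1,$$
is $W(x_n)=-h\Ai(q+x_n/h)/\Ai'(q)$, where
$$h=(2\kappa\xi^2)^{-1/3},\qquad q=h^2(s^2+\xi^2).$$
Thus $W(0)=h\Phi(q)$ with $\Phi=-\Ai/\Ai'$. We also set $\lambda^2=|s|^2+\xi^2$ and $B^2=|s||W(0)|/\sigma$.

\begin{lemma}\label{layer}
Let $g$ have norm one and satisfy \eqref{test}, and let $\sigma\ge1$. Let $\ell>0$ be such that $\|x_n^kW\|\le\ell^kB/\lambda$ for $k=1,2$; the value $\ell=2/\sigma$ is always admissible. Then
$$
|N(s)-W(0)|\le C|W(0)|\big(\theta+\theta^2+|W(0)|+e^{-\sigma d}\big),\qquad
\theta=\frac{\xi^2\ell(\ell+\rho)+\xi/\rho}{\sigma\lambda},
$$
with $C$ independent of $s,\xi,\rho,\ell$.
\end{lemma}

\begin{proof}
Let $I(x)=\int_x^\infty\big(|W'|^2+(\lambda^2+2\kappa\xi^2x_n)|W|^2\big)dx_n$. Multiplying the equation by $\overline{sW}$ gives
$$\sigma I=-\Re\big(W'\,\overline{sW}\big)\le-I'/2.$$
Hence $I(0)\le B^2$ and $I(x)\le B^2e^{-2\sigma x}$. This proves $\|W\|\le B/\lambda$ and the claim on $\ell$.

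Let $\chi(x_n)$ be a cutoff with values in $[0,1]$, equal to $1$ on $[0,d]$ and to $0$ near $2d$. Put $w_s=J^{-1/2}\chi Wg$ and $w_{\bar s}=J^{-1/2}\chi\overline Wg$. The function $f_s=(s^2-\Delta)w_s$ satisfies
$$J^{1/2}f_s=-\chi W\big(Pg+\xi^2(1+2\kappa x_n)g\big)-(2\chi'W'+\chi''W)g.$$
By \eqref{test} and the decay of $I$,
$$\|f_s\|\le C(\sigma\theta+e^{-\sigma d})B.$$
On the boundary, $\|\partial_\nu w_s-g\|\le C|W(0)|$. The same bounds hold for $\bar s$. Consider the residual
$$r_s(v)=a_s(w_s-z_s,v)=\langle f_s,v\rangle+\langle\partial_\nu w_s-g,\gamma v\rangle.$$
By \eqref{coer}, the norms of $r_s$ and $r_{\bar s}$, dual to $\|\cdot\|_s$, are at most
$$\mathcal R=C(\sigma\theta+e^{-\sigma d})B|s|^{-1}+C|W(0)||s|^{-1/2},$$
and $\|w_s-z_s\|_s\le|s|\mathcal R/\sigma$. Since $\overline{r_{\bar s}(v)}=a_s(v,w_{\bar s})-\langle\gamma v,g\rangle$, taking $v=w_s-z_s$ gives
$$W(0)-N(s)=r_s(w_{\bar s})-\overline{r_{\bar s}(w_s-z_s)}.$$
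The first term is bounded by $\|f_s\|B/\lambda+C|W(0)|^2$ and the second by $|s|\mathcal R^2/\sigma$. Inserting the value of $B^2$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We fix a large $K$, then a small $\delta$, then a small $\tau_0$. Constants without index depend on none of them, nor on $\eps$. Put $\omega_l=(2l+1)\pi/\tau$ and $s_l=\sigma+i\omega_l$. Formula \eqref{alias} reads
\begin{equation}\label{sum}
\langle F(-e^{-\sigma\tau})g,g\rangle=\frac2\tau\sum_{l\ge0}\Re\big(\varphi(\eps s_l)N(s_l)\big).
\end{equation}
We shall make one term large and negative while the sum of the others stays bounded.

\step{First Step: choice of the parameters.}
Let $\omega_*=\omega_{l_*}$ be the largest $\omega_l$ not exceeding $\min(\delta\tau^{-3/2},\pi/\eps)$. It is at least one third of this minimum. Let $h_*=(2\kappa\omega_*^2)^{-1/3}$. For a point $q_*$ of the upper half-plane, set
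\begin{equation}\label{param}
\sigma=\frac{\Im q_*}{2\omega_*h_*^2},\qquad\xi=\omega_*+\frac{\Re q_*}{2\omega_*h_*^2}+O(1),\qquad\rho=\frac K\sigma.
\end{equation}
The bounded term in $\xi$ is arbitrary; this freedom is used in Section~\ref{sec_inst}. We choose $q_*$ as follows.
\begin{itemize}
\item[I.] If $\delta\tau^{-3/2}\le\pi/\eps$, then $q_*$ is the point $q_0$ of Lemma~\ref{airy}. Thus $\sigma\asymp\omega_*^{1/3}\asymp\delta^{1/3}\tau^{-1/2}$.
\item[II.] Otherwise $\arg q_*=5\pi/6$, and $|q_*|$ is such that $\sigma=\delta/(\omega_*\tau^2)$. Here $\eps\omega_*\in[\pi/3,\pi]$ and $|q_*|\asymp\sigma\omega_*^{-1/3}\ge\delta^{-1/3}$.
\end{itemize}
In both cases, for small $\delta$ and $\tau$,
\begin{equation}\label{facts}
\sigma\ge c_\delta(\tau^{-1/2}+\eps\tau^{-2}),\quad\sigma\tau\le\delta,\quad|\xi-\omega_*|\le C\sigma,\quad\xi\asymp\omega_*,\quad\xi\le C\sigma^3.
\end{equation}
In particular $\rho$ is small and $\xi\rho\ge1$, so the test function $g$ is defined.

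\step{Second Step: the resonant term.}
Take $s=s_{l_*}$. Factoring $s^2+\xi^2=(s-i\xi)(s+i\xi)$ and using \eqref{param}--\eqref{facts}, we get
$$q=q_*(1+O(\delta)),\qquad\varphi(\eps s)=\varphi(i\eps\omega_*)+O(\delta).$$
For $y\in[0,\pi]$, the number $\varphi(iy)$ has argument $-y/2$ and modulus at least $2/\pi$. We apply Lemma~\ref{airy}. In case I, the argument of $\varphi(i\eps\omega_*)\Phi(q_0)$ stays in a compact subset of $(-3\pi/2,-\pi/2)$. In case II, $\Phi(q)=q_*^{-1/2}(1+O(\delta^{1/2}))$, and the argument of $\varphi(i\eps\omega_*)q_*^{-1/2}$ lies in $[-11\pi/12,-7\pi/12]$. For small $\delta$, both cases give
$$\Re\big(\varphi(\eps s)W(0)\big)\le-c|W(0)|.$$
Moreover $|W(0)|\asymp h\asymp\delta^{-2/3}\tau$ in case I, and $|W(0)|\asymp(\sigma\omega_*)^{-1/2}=\delta^{-1/2}\tau$ in case II.

In case I, $q$ stays near $q_0$, so $\|x_n^kW\|^2\le Ch^{3+2k}$, whereas $B^2/\lambda^2\asymp h^3$. We may take $\ell=Ch$, which gives $\theta\le CK\xi^{-1/3}+1/K$. In case II, $\ell=2/\sigma$ gives $\theta\le CK\xi/\sigma^3+1/K\le CK\delta+1/K$. The relative error in Lemma~\ref{layer} is thus as small as we wish if $K$ is large, then $\delta$ small, then $\tau$ small. We fix such a $K$ and obtain
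\begin{equation}\label{res}
\frac2\tau\Re\big(\varphi(\eps s_{l_*})N(s_{l_*})\big)\le-c\,\delta^{-1/2}.
\end{equation}

\step{Third Step: the other terms.}
Let $l\ge0$, $l\ne l_*$, and $p_l=(s_l^2+\xi^2)^{1/2}$. By \eqref{facts}, $|\omega_l-\xi|\ge\pi|l-l_*|/\tau$, so
$$|p_l|^2\ge\pi\xi|l-l_*|/\tau.$$
The point $q=h^2p_l^2$ satisfies $|q|\ge c\xi^{-1/3}/\tau\ge c\tau^{-1/2}$. If $\Re q<0$, then $\omega_l>\xi$ and $\Im q\ge2\sigma\xi h^2\ge c$. Lemma~\ref{airy} therefore gives
$$W(0)=p_l^{-1}\big(1+O(\xi^2|p_l|^{-3})\big),$$
where the error term is bounded. With $\ell=2/\sigma$ we have $\theta\le C_K\xi/\lambda$. Lemma~\ref{layer} now yields
$$
|N(s_l)|\le\frac{C_K}{|p_l|}\quad\text{if }\omega_l\le2\xi,\qquad
\Big|N(s_l)-\frac1{s_l}\Big|\le\frac{C_K\xi}{\omega_l^2}+\frac{Ce^{-\sigma d}}{\omega_l}\quad\text{if }\omega_l>2\xi.
$$
Since $\xi\tau\ge c$, the corresponding sums satisfy
$$
\frac1\tau\sum_{\omega_l\le2\xi,\ l\ne l_*}\frac1{|p_l|}\le\frac C{\sqrt{\xi\tau}}\sum_{1\le j\le C\xi\tau}\frac1{\sqrt j}\le C,\qquad
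\frac1\tau\sum_{\omega_l>2\xi}\frac\xi{\omega_l^2}\le C,
$$
$$\frac1\tau\sum_{l\ge0}\frac{|\varphi(\eps s_l)|}{\omega_l}\le C\Big(1+\log\frac\tau\eps\Big).$$
It remains to sum the leading terms $1/s_l$. We have
$$\Re\frac{\varphi(\eps s_l)}{s_l}=-\frac1\eps\int_0^\eps e^{-r\sigma}\frac{\sin(r\omega_l)}{\omega_l}\,dr+O\Big(\frac\sigma{\omega_l^2}\Big).$$
The partial sums of $\sum_l\sin((2l+1)x)/(2l+1)$ are bounded uniformly in $x$. These terms therefore contribute at most $C(1+\sigma\tau)$ to \eqref{sum}.

\step{Conclusion.}
Together with \eqref{res}, this proves
$$\langle F(-e^{-\sigma\tau})g,g\rangle\le-c\,\delta^{-1/2}+C_K+Ce^{-\sigma d}\log(1/\eps).$$
If the constant in \eqref{range} is at most $d\,c_\delta$, then $e^{-\sigma d}\log(1/\eps)\le1$. We can thus fix $\delta$ so that
\begin{equation}\label{neg}
\langle F(-e^{-\sigma\tau})g,g\rangle\le-1-1/\alpha_0.
\end{equation}
Let $\psi=g/\sqrt\alpha$ on $\mathcal O$ and $\psi=0$ elsewhere. Then $\|\psi\|^2\le1/\alpha_0$, so $\langle M(-e^{-\sigma\tau})\psi,\psi\rangle<0$. Lemma~\ref{crit} and \eqref{facts} complete the proof.
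\end{proof}

\subsection{Instantaneous samples}\label{sec_inst}

Let $f$ be the $1$-periodic function equal to $1$ on $(0,\frac12]$ and to $-1$ on $(\frac12,1]$. The Laplace transform of $f(t/4L)$ is $\tanh(sL)/s$.

\begin{proof}[Proof of Theorem~\ref{ideal}]\mbox{}

\step{First Step: reduction to scalar loops.}
For the string put $Y=1$. For the shell let $Y$ be a real normalized spherical harmonic, with $-\Delta_{\Gamma_1}Y=\xi^2Y$. Separation of variables gives $Z(t)Y=(\int_0^tk)\,Y$, where $k$ has Laplace transform $N$, computed with $g=Y$. For the string, $N(s)=\tanh(sL)/s$ and $k(t)=f(t/4L)$.

For the shell, multiply the radial part of $z_s$ by $(r/R_1)^{(n-1)/2}$ and put $x=r-R_0$. Then $N(s)=w(L)$, where
$$-w''+(s^2+\mathcal V)w=0,\quad w(0)=0,\quad w'(L)=1+\tfrac{n-1}{2R_1}w(L),\qquad|\mathcal V|\le C(1+\xi)^2.$$
The Dirichlet--Neumann Green function $\mathcal G$ of $s^2-\partial_x^2$ is $O(1/|s|)$ for $\Re s\ge1$, and
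$$w=\mathcal G(\cdot,L)\big(1+\tfrac{n-1}{2R_1}w(L)\big)-\int_0^L\mathcal G(\cdot,x)\mathcal V(x)w(x)\,dx.$$
For $|s|\ge C(1+\xi)^2$ this implies $\|w\|_\infty\le C/|s|$. For smaller $|s|$ we use $|N|\le C$. In both ranges,
$$|N(s)-\tanh(sL)/s|\le C(1+\xi)^4|s|^{-2}\qquad(\Re s\ge1).$$
By Plancherel's theorem,
\begin{equation}\label{kern}
k(t)=f(t/4L)+k^c(t),\qquad\|e^{-t}k^c\|_{H^1(\mathbb R)}\le C(1+\xi)^4.
\end{equation}
So $k$ has left limits, bounded polynomially in $\xi$. As $\eps\downarrow0$, each $G_m$ therefore converges on $C^\infty(\Gamma_1)$ to an operator preserving this space. Data in $\mathcal D^2$ have smooth free samples, so \eqref{rec} and \eqref{duh} define a unique solution.

Put $F_0(\zeta)=\sum_{m\ge1}k(m\tau^-)\zeta^m$. The $Y$-component of \eqref{rec} gives
$$\alpha(1-\zeta)D(\zeta)\langle\hat y(\zeta),Y\rangle=\langle\hat y^f(\zeta),Y\rangle,\qquad D(\zeta)=\frac1{\alpha(1-\zeta)}+F_0(\zeta).$$
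The energy still controls the samples. Indeed, for $v\in V$ with $\gamma v=Y$,
$$\tau\langle u_j,Y\rangle=\big[\langle\partial_tz,v\rangle\big]_{j\tau}^{(j+1)\tau}+\int_{j\tau}^{(j+1)\tau}\langle\nabla z,\nabla v\rangle\,dt.$$
Consequently, if $0<|\zeta_0|<1$ and $F_0$ converges absolutely at $\zeta_0$,
\begin{equation}\label{scal}
D(\zeta_0)=0\ \text{ and }\ \langle\hat y^f(\zeta_0),Y\rangle\ne0\quad\Longrightarrow\quad\Lambda(z_0,z_1)\ge\tau^{-1}\log(1/|\zeta_0|).
\end{equation}
The linear form appearing here is nonzero on the data $(0,e_j)$ whenever $\langle\gamma e_j,Y\rangle\ne0$. It remains to find zeros of $D$.

\step{Second Step: the shell.}
The function $g=Y$ satisfies \eqref{test} with $\mathcal O=\Gamma_1$ and $\kappa=1/R_1$. The possible values of $\xi$ have bounded gaps, so one of them fits \eqref{param}. The proof of Theorem~\ref{main}, with the auxiliary aperture $\eps=\tau^{14}$, gives \eqref{neg} for some $\sigma\asymp\tau^{-1/2}$ and $\xi\le C\tau^{-3/2}$. By \eqref{kern} and the embedding $H^1\subset C^{1/2}$, at $\zeta=-e^{-\sigma\tau}$ we have
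$$
|F_0(\zeta)-\langle F(\zeta)Y,Y\rangle|\le\sum_{m\ge1}e^{-\sigma m\tau}\big(2\cdot\mathbf 1_{m\tau\ge2L}+C\xi^4\sqrt\eps\,e^{m\tau}\big)\le C\,\frac{e^{-2\sigma L}+\tau}{\sigma\tau}.
$$
This tends to zero with $\tau$. Hence $D(-e^{-\sigma\tau})<0<D(0)$, and $D$ has a real zero in between. By \eqref{scal}, this proves (a).

\step{Third Step: the string.}
The free velocity at $x=L$ is an arbitrary smooth $2L$-antiperiodic function. If $\tau/L$ is rational, we can choose it nonzero and vanishing on $\tau\mathbb N$. The input is then zero and the energy is constant.

Assume now that $\beta=\tau/4L$ is irrational. We shall prove that $D$ has infinitely many zeros in the unit disc. This gives (b) through \eqref{scal}. Indeed, for nonzero data with finitely many modes, the numbers $e^{\pm i\mu_j\tau}$ are distinct, so $\hat y^f$ is a nonzero rational function.

The notation in the rest of this proof is local. Write $e(x)=e^{2\pi ix}$ and $|x|_{\mathbb T}=\operatorname{dist}(x,\mathbb Z)$. We use standard facts on continued fractions \cite{Khi}. If $p/q$ is a convergent of $\beta$, $Q$ the next denominator and $\eta=q\beta-p$, then
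$$\frac1{2Q}<|\eta|<\frac1Q,\qquad|a\beta|_{\mathbb T}\ge|\eta|\quad\text{for }0<|a|<Q.$$
Successive values of $\eta$ alternate in sign and decrease in modulus, and $q,Q$ are coprime.

Fix $\chi\in C_c^\infty((-\frac14,\frac14))$ equal to $1$ on $[-\frac18,\frac18]$, and set
$$f_Q(x)=\sum_{a\text{ odd}}\chi(a/Q)\frac2{i\pi a}e(ax).$$
This is the convolution of $f$ with a Schwartz kernel of integral one at scale $1/Q$. Hence $|f-f_Q|(x)\le C(1+Q\operatorname{dist}(x,\frac12\mathbb Z))^{-2}$. Any $Q$ consecutive points $m\beta$ are $1/(2Q)$-separated modulo $1$, so the sum of $|f-f_Q|$ over them is bounded. Therefore
\begin{equation}\label{trunc}
F_0(\zeta)=\frac2{i\pi}\sum_{a\text{ odd}}\frac{\chi(a/Q)}a\,\frac{\zeta e(a\beta)}{1-\zeta e(a\beta)}+O\Big(\frac1{1-|\zeta|^Q}\Big).
\end{equation}

Fix $\vartheta\in(0,\frac1{16})$. The fourth step constructs a sequence of triples $(b,Q,x)$, where $Q$ is a denominator and $b$ is odd, such that
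$$0<b\le2\vartheta Q,\qquad b\beta\equiv-x\pmod1,\qquad x>0,\qquad x\to0,$$
and such that, uniformly for $|w|\le6\alpha x/b$,
\begin{equation}\label{back}
\Sigma(w):=\sum_{a\text{ odd},\ a\ne b}\frac{\chi(a/Q)}{a\,\big(e^we((b-a)\beta)-1\big)}=o(1/x).
\end{equation}
Note that $b\to\infty$. Put $\zeta=e(x)e^{-w}$, with $w=4\alpha xv/b$ and $|v-1|\le\frac12$. Then $|\zeta|<1$ and $1-\zeta=-2\pi ix(1+o(1))$. The error in \eqref{trunc} is at most $C(1+b/(\alpha xQ))$. Isolating the term $a=b$ gives
$$2\pi i\alpha x\,D(\zeta)=-1+\frac1v+O(\vartheta)+o(1).$$
Since $|1/v-1|\ge\frac13$ on the circle $|v-1|=\frac12$, Rouch\'e's theorem provides a zero for small $\vartheta$, far enough along the sequence. These zeros lie in the open unit disc and tend to $1$, so there are infinitely many.

\step{Fourth Step: construction of the triples.}
Suppose first that the ratios of successive denominators are bounded. Take a convergent with $\eta<0$. If its denominator is odd, call it $b$. Otherwise let $b$ be the sum of this denominator and the next one. In both cases $b$ is odd and $b\beta\equiv-x$ with $0<x\le2/b$. Let $Q$ be the first denominator above $b/\vartheta$. Then $xQ\le C_\vartheta$ and $|w|=o(1/Q)$, so
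$$|\Sigma(w)|\le C\sum_{0<|a|\le Q/4,\ a\ne b}\frac1{|a|\,|(a-b)\beta|_{\mathbb T}}.$$
For fixed $a_0$, the terms with $|a|\le a_0$ stay bounded, because $|b\beta|_{\mathbb T}\to0$. By the Cauchy--Schwarz inequality and the separation of the points $a\beta$, the other terms sum to at most $CQa_0^{-1/2}$. As $a_0$ is arbitrary, \eqref{back} follows.

Suppose next that $Q/q\to\infty$ along a sequence of successive denominators. Choose an odd $b\in[\vartheta Q,2\vartheta Q]$ with $bp\equiv-1\pmod q$. Then $x=(1-b\eta)/q\asymp1/q$ and $|w|\le C_\vartheta/(qQ)$. Split the odd integers into the classes
$$I_j=\{a\text{ odd}:(b-a)p\equiv j\ (\mathrm{mod}\ q)\},\qquad-q/2<j\le q/2.$$
Each nonempty class is an arithmetic progression of step $q$ or $2q$. Let $r_j$ be the smallest modulus of its elements, with $r_j=\infty$ for an empty class. Each finite value is taken by at most two of the $r_j$. For fixed $j$ we have $r_j\to\infty$, because $|r_j\beta|_{\mathbb T}\le(|j|+2)/q$ when $I_j\neq\emptyset$. For $a\in I_j$ with $|a|\le Q/4$,
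$$(b-a)\beta\equiv\frac{j+(b-a)\eta}q,\qquad|(b-a)\eta|\le\frac38.$$
For $j\ne0$, apply Lemma~\ref{prog} to $\psi(a)=\chi(a/Q)/\big(e^we((j+(b-a)\eta)/q)-1\big)$, which satisfies $|\psi|+Q|\psi'|\le Cq/|j|$. These classes contribute at most $Cq\sum_{j\ne0}1/(|j|r_j)$. This is $o(q)$, since each term of the sum tends to zero and the tails are uniformly small by Cauchy--Schwarz.

For $j=0$, put $\varrho=2\pi i\eta/q$ and $\tilde b=b+w/\varrho$, so that $|\tilde b-b|\le C_\vartheta$. The denominator in \eqref{back} is $a(e^y-1)$ with $y=\varrho(\tilde b-a)$. Replacing $1/(e^y-1)$ by $1/y$ costs $O(1)$, by Lemma~\ref{prog}. Finally,
$$\frac1{ay}=\frac1{\varrho\tilde b}\Big(\frac1a+\frac1{b-a}+O_\vartheta\big((b-a)^{-2}\big)\Big).$$
Applying Lemma~\ref{prog} in the variables $a$ and $b-a$ bounds the remaining sum by $C_\vartheta\,q(1/r_0+1/q)=o(q)$. This proves \eqref{back} and the theorem.
\end{proof}

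\subsection{Optimality of the growth rate}

The lower bound of Theorem~\ref{main} cannot be improved in general.

\begin{theorem}\label{opt}
Consider a shell with a constant gain $0<\alpha<1$. For small $\tau$ and $e^{-1/\sqrt\tau}\le\eps\le\tau$, the loop \eqref{loop}--\eqref{aver} satisfies
$$\sup_{V\times L^2(\Omega)}\Lambda\ \asymp\ \frac1{\sqrt\tau}+\frac\eps{\tau^2}.$$
\end{theorem}

\begin{proof}
Only the upper bound is left. All constants below are uniform in the spherical harmonic $Y$. Write $z_s=v(r)Y$ and $p=(s^2+\xi^2)^{1/2}$. Then
$$v''+\tfrac{n-1}rv'=(s^2+\xi^2R_1^2/r^2)v,\qquad v'(R_1)=1,\qquad v(R_1)=N(s).$$
The function $H=(v')^2-(s^2+\xi^2R_1^2/r^2)v^2$ satisfies $H'=-2(n-1)(v')^2/r+2\xi^2R_1^2v^2/r^3$. By \eqref{coer},
$$|1-p^2N^2|=|H(R_1)|\le C\int_{R_0}^{R_1}(|H|+|H'|)\,dr\le C\|z_s\|_s^2\le C|s||N|/\sigma.$$
The eigenvalues contributing to $N$ satisfy $\mu_j^2\ge\xi^2$, because $r\le R_1$. Each $p/(p^2+\mu_j^2-\xi^2)$ then has a positive real part, so $|1+pN|\ge|pN|$. Dividing by $|p||1+pN|$, we find
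$$\Big|N(s)-\frac1p\Big|\le\frac{C|s|}{\sigma|p|^2}\le\frac C\sigma\Big(\frac1{|s-i\xi|}+\frac1{|s+i\xi|}\Big).$$

Now $1/p$ is the Laplace transform of the Bessel function $J_0(\xi t)$. Let $b_m$ be its mean over $[m\tau-\eps,m\tau]$. Apply \eqref{alias} to both kernels, and rearrange $|\varphi(\eps s_l)|$ and $|s_l\mp i\xi|^{-1}$ in decreasing order. For $|\zeta|=e^{-\sigma\tau}$ this gives
$$\Big|\langle F(\zeta)Y,Y\rangle-\sum_{m\ge1}b_m\zeta^m\Big|\le\frac C\sigma\Big(\frac1{\sigma\tau}+1+\log\frac\tau\eps\Big).$$
From $|J_0(x)|+|J_0'(x)|\le C(1+x)^{-1/2}$ we get $|b_m-J_0(\xi m\tau)|\le C(\eps/m\tau)^{1/2}$. Replacing $b_m$ by $J_0(\xi m\tau)$ thus costs at most $C(\eps/\sigma\tau^2)^{1/2}$.

The function $J_0(x)$ is an average of the exponentials $e^{ix\sin\phi}$, and $\Re\frac1{1-\zeta}>\frac12$ in the unit disc. Hence $\Re\sum_{m\ge1}J_0(\xi m\tau)\zeta^m>-\frac12$. Altogether,
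$$
\Re\Big(\frac1{\alpha(1-\zeta)}+\langle F(\zeta)Y,Y\rangle\Big)\ge\frac{1-\alpha}{2\alpha}-C\Big(\frac1{\sigma^2\tau}+\frac1{\sigma\sqrt\tau}+\sqrt{\frac\eps{\sigma\tau^2}}\Big).
$$
The right-hand side is bounded below by a positive constant for $\sigma\ge\sigma_1:=C_1(\tau^{-1/2}+\eps\tau^{-2})$, with $C_1$ large. As $M(\zeta)$ is diagonal in the spherical harmonics, it is invertible for $|\zeta|<e^{-\sigma_1\tau}$. By \eqref{char}, $\hat y$ is holomorphic in this disc, and \eqref{duh} gives $\Lambda\le\sigma_1$.
\end{proof}

\begin{remark}
The kernel $J_0(\xi t)$ is that of a half-space. By the last argument, a half-space with instantaneous samples and constant $\alpha\le1$ has no growing mode. The term $\tau^{-1/2}$ thus comes from the curvature, and the term $\eps\tau^{-2}$ from the lag of the sensor.
\end{remark}

\section{Illustration and conclusion}\label{sec_end}

The example of \cite[Section 4]{BMTV} is the string with $L=\pi$, $\alpha=0.1(\pi+1)$, $z_0=\sin(x/2)$ and $z_1=\sin(3x/2)$. Both data are eigenfunctions, and $\tau/L$ is irrational for every rational $\tau$. By Theorem~\ref{ideal}(b), the solution of \eqref{loop}, \eqref{inst} has a positive growth exponent for all such periods. This includes $\tau=0.05$, for which the simulated energy follows that of the continuous damping closely. There is no contradiction: the simulation covers a short time interval, and in dimension one the theorem does not say when the growth becomes visible.

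\subsection{Conclusion}

Under (H) and \eqref{range}, a fast clock turns boundary damping into an exponentially unstable feedback, and the growth rate is unbounded as $\tau\to0$. A convergent digital implementation must therefore change the feedback law or the choice of the sampling instants.

Two cases are not covered here. The first is that of instantaneous samples in a general domain, for which we have not established well-posedness. The second is that of large periods in dimension $n\ge2$. It would also be useful to know whether the upper bound of Theorem~\ref{opt} holds beyond shells.

\section{Appendix}

\begin{lemma}[The Airy quotient]\label{airy}
The function $\Phi=-\Ai/\Ai'$ is holomorphic for $\Im q>0$. For each $b>0$,
$$\Phi(q)=q^{-1/2}\big(1+O(|q|^{-3/2})\big)$$
as $|q|\to\infty$ in the part of the upper half-plane where $\Re q\ge0$ or $\Im q\ge b$. Moreover there is $q_0$ with $\Im q_0>0$ and $\arg\Phi(q_0)\in(-\pi,-\pi/2)$.
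\end{lemma}

\begin{proof}
The zeros of $\Ai'$ are real. For $\Re q\ge0$, divide the standard expansions of $\Ai$ and $\Ai'$ \cite[\S9.7(ii)]{DLMF}. For $\Re q<0$, put $\varsigma=\frac23(-q)^{3/2}-\frac\pi4$, so that $\Im\varsigma\le-cb|q|^{1/2}$. The expansions around the negative axis give
$$\Phi(q)=-(-q)^{-1/2}\cot\varsigma\ \big(1+O(|q|^{-3/2})\big).$$
Here $\cot\varsigma=i+O(e^{-cb|q|^{1/2}})$ and $-i(-q)^{-1/2}=q^{-1/2}$.

Finally, $-2$ lies between the first zeros $-2.33\ldots$ of $\Ai$ and $-1.01\ldots$ of $\Ai'$, so $\Phi(-2)<0$. The identity $\Phi'=q\Phi^2-1$ gives $\Phi'(-2)<0$. Hence $q_0=-2+it$ is suitable for small $t>0$.
\end{proof}

\begin{lemma}[Sums over a progression]\label{prog}
Let $I\subset\mathbb Z$ be a two-sided arithmetic progression of step $q'\le Q$, and let $r$ be the smallest modulus of its nonzero elements. If $\psi\in C^1(\mathbb R)$ is supported in $[-Q,Q]$ and $|\psi|+Q|\psi'|\le1$, then $\big|\sum_{a\in I\setminus\{0\}}\psi(a)/a\big|\le C/r$.
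\end{lemma}

\begin{proof}
Replacing $\psi(a)$ by $\psi(0)$ for $|a|\le Q$ costs at most $C/q'\le C/r$. Ordered by increasing $|a|$, the sum of the $1/a$ is alternating, and so is bounded by $1/r$.
\end{proof}

\end{document}
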